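# A SHORT PROOF OF THE GETACHEW–KOSTREVA–LANCASTER THEOREM ON PARETO OPTIMAL PATHS, WITH A CORRECTION FOR NETWORKS WITH CYCLES

Claude

*Autonomous unpublished manuscript*

Abstract. – *Getachew, Kostreva and Lancaster gave an algorithm for multiple objective routing with bounded time-dependent costs. Their main theorem states that it returns exactly the Pareto optimal paths from every node to the destination. We give a short proof, consisting of one induction and one chain of inequalities. On acyclic networks it applies to their algorithm unchanged. On networks with directed cycles the published statement is false, as a four-node example shows. Once the test for repeated nodes is moved from the backward phase to the forward phase, the same proof gives the full conclusion on every finite network.*

Keywords: Pareto optimization, time-dependent network, dynamic programming, forbidden path, lower bound set.

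## 1. INTRODUCTION

Bellman's recursion for the routing problem [2] has been extended in two directions that concern us here. Cooke and Halsey [4] let travel times vary with time, and Corley and Moon [5], among others, let costs be vectors. Kostreva and Wiecek [11] combined the two, using either a time-grid or monotonicity assumptions.

Getachew, Kostreva and Lancaster [10] assumed only bounded costs. Their algorithm runs dynamic programming on lower bounds, evaluates the resulting paths, sets aside those that were underestimated, and repeats. Its correctness is their main result [10, Theorem 4]. Their proof identifies three efficient sets in succession [10, Theorems 2–4], through six inclusions and eight labelled cases. We know of no simpler published proof, although we have not seen Getachew's related dissertation [9]. Marica, Thielen and Wittmann [12] recently analyzed a different recursion for temporal networks, and they too identify every intermediate set by two inclusions.

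The ideas used below have precedents. A set of vectors that bounds every solution from below is a lower bound set in the sense of Ehrgott and Gandibleux [8]. Stopping when such a bound is attained is the principle behind the lazy shortest path method of Dellin and Srinivasa [7] and the multiple objective hitting set method of Cortes, Lynce and Manquinho [6]. Our final chain of inequalities also occurs in [10], where it is derived from Theorems 2 and 3 of that paper.

Boland, Dethridge and Dumitrescu [3] and Righini and Salani [13] admit repeated nodes in a dynamic program and exclude them only when they appear in a solution. Our correction borrows this idea. Villeneuve and Desaulniers [14] and Ahmed and Lubiw [1] likewise allow repeated nodes when routing around forbidden paths.

The point of this paper is that the intermediate efficient sets never have to be identified. The resulting proof has these properties:

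1. It establishes a single inequality about the backward phase and passes directly from there to the main theorem.
2. It uses neither the Principle of Optimality nor any other cited result.
3. It yields all efficient paths, ties included, from all initial nodes.
4. It assumes only that the true costs are at least the additive lower bounds.
5. It covers the original algorithm on acyclic networks and the corrected algorithm on all finite networks.

Section 4 shows that a correction cannot be avoided. The whole proof is in Section 5.

## 2. ALGORITHM DEVELOPMENT

### Notation and definitions

*Network*

Let $G=(N,L)$ be a directed network with $n\ge 2$ nodes and destination $d$. Links leaving $d$ lie on no path to $d$ and are deleted.

*Walks and paths*

A *walk* will mean a sequence of at most $n-1$ consecutive links ending at $d$. A *path* is a walk that repeats no node. Let $W_i^{(k)}$ be the set of walks from $i$ with at most $k$ links, let $W_i=W_i^{(n-1)}$, and let $W=\bigcup_i W_i$. These sets are finite. The only walk from $d$ is the empty walk $\varepsilon$.

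*Tails*

We write $(i,j)\Pi$ for the link $(i,j)$ followed by the walk $\Pi$. A *tail* of a walk is obtained by deleting zero or more initial links. Tails are called subpaths in [10].

*Costs*

Each link $(i,j)$ has a travel time $\tau_{ij}(t)\ge 0$ and a cost vector $c_{ij}(t)\in\mathbb R^p$, which is bounded below. Here $t\ge0$ is the time at which the link is entered. Vectors are compared componentwise. The true cost of the path through $i_0,i_1,\dots,i_m=d$ is

$$\Gamma(\Pi)=\sum_{s=0}^{m-1}c_{i_si_{s+1}}(t_s),\qquad\text{where } t_0=0,\quad t_{s+1}=t_s+\tau_{i_si_{s+1}}(t_s).$$

A walk that repeats a node is given the true cost $\Gamma(\Pi)=\infty$, an element greater than every vector.

For each link, fix $c_0(i,j)\in\mathbb R^p$ such that $c_0(i,j)\le c_{ij}(t)$ whenever some path enters the link at time $t$. The infima used in [10] are one such choice. Let $\Gamma_0(\Pi)$ be the sum of $c_0$ along $\Pi$. Then

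$$\Gamma_0(\Pi)\le\Gamma(\Pi)\qquad\text{for all }\Pi\in W. \tag{1}$$

*Pareto optimality*

A walk $\Pi\in W_i$ is *efficient* if every $\Pi'\in W_i$ with $\Gamma(\Pi')\le\Gamma(\Pi)$ has $\Gamma(\Pi')=\Gamma(\Pi)$. Let $\mathrm{Eff}_i$ be the set of efficient walks from $i$. Deleting cycles turns any walk into a path, and paths are exactly the walks of finite cost. Hence $\mathrm{Eff}_i$ is precisely the set of Pareto optimal *paths* from $i$, denoted $\mathrm{Eff}_i(P)$ in [10].

*Vector minimization*

For a finite set $A\subset\mathbb R^p\cup\{\infty\}$, let $\mathrm{VMIN}\,A$ be its set of minimal elements. As in any finite partially ordered set:

**(a)** for every $a\in A$ there is $f\in \mathrm{VMIN}\,A$ with $f\le a$;

**(b)** if $f,f'\in\mathrm{VMIN}\,A$ and $f\le f'$, then $f=f'$.

## 3. THE ALGORITHM

The algorithm maintains a *forbidden set* $S_r\subset W$, beginning with $S_0=\{\varepsilon\}$.

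### Iteration $I_r$ ($r=0,1,2,\dots$)

Put $\Gamma_r=\Gamma$ on $S_r$ and $\Gamma_r=\Gamma_0$ elsewhere.

*Backward phase.* Set $F_{ri}^{(0)}=\varnothing$ for every node $i$. At step $k=1,\dots,n-1$, call a walk $(i,j)\Pi'\in W_i^{(k)}\setminus S_r$ a *candidate* if

$$\Pi'\in S_r\qquad\text{or}\qquad\Gamma_0(\Pi')\in F_{rj}^{(k-1)},$$

and set

$$F_{ri}^{(k)}=\mathrm{VMIN}\{\Gamma_0(\Pi):\Pi\text{ is a candidate from } i\text{ at step }k\}. \tag{2}$$

Then, for $i\ne d$, put

$$F_{ri}=\mathrm{VMIN}\big(F_{ri}^{(n-1)}\cup\{\Gamma(\Pi):\Pi\in S_r\cap W_i\}\big), \tag{3}$$

$$P(F_{ri})=\{\Pi\in W_i:\Gamma_r(\Pi)\in F_{ri}\}.$$

*Forward phase.* For $i\neq d$, evaluate true costs to find

$$V_{ri}=\{\Pi\in P(F_{ri}):\Gamma_r(\Pi)\ne\Gamma(\Pi)\}.$$

If every $V_{ri}$ is empty, stop and return the sets $P(F_{ri})$. Otherwise, form $S_{r+1}$ by adding to $S_r$ all tails of all walks in $\bigcup_i V_{ri}$.

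### Relation to the original algorithm

Two conventions shorten the description. First, placing $\varepsilon$ in $S_r$ makes separate rules for iteration $I_0$ and for single links unnecessary. Second, short candidates remain in competition at later steps. This follows the worked example of [10] (see the path 1–4–6 in its Iteration 2), although the displayed recursion there mentions only forbidden tails of exactly $k-1$ links.

There is one change of substance. In [10] only paths are admitted, so a walk that repeats a node is rejected during the backward phase. Here it is rejected during the forward phase, when its true cost is found to be $\infty$. **In an acyclic network every walk is a path, and the two algorithms coincide.**

## 4. AN EXAMPLE

This example illustrates the algorithm and shows why the change is needed. It is not used in the proofs.

Take $N=\{1,2,3,4\}$, $d=4$, one objective, and unit travel times. The five links have costs

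$$c_{12}=c_{21}=c_{23}=1,\qquad c_{34}=3,\qquad c_{14}(t)=\begin{cases}6,&t<1,\\ 1,&t\ge1.\end{cases}$$

These data satisfy the assumptions of [10]. The path 2–1–4 enters the link $(1,4)$ at time 1, so the lower bound prescribed there is $c_0(1,4)=1$. There are six nonempty walks.

| Walk | $\Gamma_0$ | $\Gamma$ |
|---|---|---|
| 1–4 | 1 | 6 |
| 1–2–1–4 | 3 | $\infty$ |
| 1–2–3–4 | 5 | 5 |
| 2–1–4 | 2 | 2 |
| 2–3–4 | 4 | 4 |
| 3–4 | 3 | 3 |

### Iteration 0

Both algorithms select 1–4, 2–1–4 and 3–4. Only the first is underestimated, so $S_1$ consists of $\varepsilon$ and 1–4.

### Iteration 1

At step 2, the path 2–1–4 eliminates 2–3–4, and $F_{12}^{(2)}=\{2\}$. Consequently 1–2–3–4 is not a candidate at step 3. The only candidate from node 1 is 1–2–1–4.

The algorithm of [10] rejects this walk. It obtains

$$F_{11}^{(3)}=\varnothing,\qquad F_{11}=\{6\},\qquad F_{12}=\{2\},\qquad F_{13}=\{3\}.$$

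Every selected path now carries its true cost, so that algorithm stops. From node 1 it returns the path 1–4, of cost 6, although 1–2–3–4 costs 5. **Thus Theorem 4 of [10] is false as stated.**

The algorithm of Section 3 instead obtains $F_{11}=\{3\}$. It finds that 1–2–1–4 is underestimated, and adds this walk and its tail 2–1–4 to the forbidden set.

### Iteration 2

Now $F_{22}^{(2)}=\{4\}$ and $F_{21}^{(3)}=\{5\}$, so

$$F_{21}=\mathrm{VMIN}\{5,6,\infty\}=\{5\},\qquad F_{22}=\mathrm{VMIN}\{4,2\}=\{2\},\qquad F_{23}=\{3\}.$$

The algorithm stops with the efficient paths 1–2–3–4, 2–1–4 and 3–4.

*Remark:* The gap in [10] is in the proof of its Theorem 2, part A, Case 2. There the link $(i,j)$ is attached to a better path from $j$, which may already pass through $i$.

## 5. THEORETICAL RESULTS

The statements below concern the algorithm of Section 3, on any finite network with costs as in Section 2.

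THEOREM 1: *The algorithm stops after at most $|W|$ iterations.*

*Proof:* Since $\Gamma_r=\Gamma$ on $S_r$, no member of $V_{ri}$ lies in $S_r$. Hence every iteration that does not stop enlarges the nonempty set $S_r\subset W$. □

LEMMA: *Let $0\le k\le n-1$. For every node $i$ and every $\Pi\in W_i^{(k)}\setminus S_r$, there is $f\in F_{ri}^{(k)}$ with $f\le\Gamma_0(\Pi)$.*

*Proof:* We use induction on $k$. For $k=0$ there is no such $\Pi$, because $\varepsilon\in S_r$.

Let $k\ge1$ and write $\Pi=(i,j)\Pi'$. By (a), it suffices to find a candidate from $i$ whose $\Gamma_0$-cost is at most $\Gamma_0(\Pi)$. If $\Pi'\in S_r$, then $\Pi$ is one. Otherwise, the induction hypothesis and (2) give a walk $Q\in W_j^{(k-1)}\setminus S_r$ with

$$\Gamma_0(Q)\in F_{rj}^{(k-1)}\qquad\text{and}\qquad\Gamma_0(Q)\le\Gamma_0(\Pi').$$

Since $S_r$ contains all tails of its members, $(i,j)Q\notin S_r$. So $(i,j)Q$ is a candidate, and $\Gamma_0((i,j)Q)\le\Gamma_0(\Pi)$. □

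The main theorem follows directly.

THEOREM 2: *If $i\ne d$ and $V_{ri}=\varnothing$, then $P(F_{ri})=\mathrm{Eff}_i$. In particular, the algorithm returns exactly the Pareto optimal paths from every node $i\neq d$.*

*Proof:* Let $\Pi\in W_i$ be arbitrary. The set minimized in (3) has an element at most $\Gamma_r(\Pi)$: this is $\Gamma(\Pi)$ if $\Pi\in S_r$, and the Lemma supplies one otherwise. By (a), some $f\in F_{ri}$ satisfies $f\le\Gamma_r(\Pi)$. By (2) and (3), $f=\Gamma_r(Q)$ for some $Q\in W_i$, and so $Q\in P(F_{ri})$. Using $V_{ri}=\varnothing$ and (1), we get

$$\Gamma(Q)=f\le\Gamma_r(\Pi)\le\Gamma(\Pi). \tag{4}$$

If $\Pi$ is efficient, equality holds throughout (4). Then $\Gamma_r(\Pi)=f$, so $\Pi\in P(F_{ri})$.

Conversely, let $\Pi^*\in P(F_{ri})$, so that $\Gamma(\Pi^*)=\Gamma_r(\Pi^*)\in F_{ri}$. For any $\Pi\in W_i$ with $\Gamma(\Pi)\le\Gamma(\Pi^*)$, (4) gives $f\le\Gamma(\Pi)\le\Gamma(\Pi^*)$. The two ends lie in $F_{ri}$, so they are equal by (b). Hence $\Gamma(\Pi)=\Gamma(\Pi^*)$, and $\Pi^*$ is efficient. □

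COROLLARY: *On a finite acyclic network, the original algorithm of* [10] *terminates and returns exactly the Pareto optimal paths from every node $i\neq d$.*

*Proof:* On such a network it coincides with the algorithm of Section 3. □

### Scope of the argument

*Constant costs.* The correction preserves the reduction to ordinary dynamic programming noted in [10]. Suppose that the costs are constant and positive, and that $c_0(i,j)=c_{ij}$. Deleting a cycle then strictly lowers $\Gamma_0$. By the Lemma and (b), $P(F_{0i})$ therefore contains only paths. Their lower bounds are exact, so the algorithm stops in iteration $I_0$.

*Other costs.* The proofs use nothing about $\Gamma$ except (1). They use nothing about addition except that attaching a link preserves $\le$. Theorems 1 and 2 therefore remain true for costs in any partially ordered set, with a new greatest element $\infty$ adjoined, provided that (1) holds and

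$$\Gamma_0((i,j)\Pi)=\varphi_{ij}(\Gamma_0(\Pi))$$

for order-preserving maps $\varphi_{ij}$. This includes bottleneck objectives, for which a tail of an efficient path need not be efficient even when costs are constant.

## 6. FUTURE RESEARCH

The bound in Theorem 1 can be exponential in $n$, and we claim no improvement in running time. The corrected algorithm may spend iterations removing walks that repeat a node. The methods of [3, 13] remove at once all walks that repeat a chosen node. It would be useful to know when combining them with the forbidden sets of [10] reduces the total work.
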